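# A Short Convergence Proof for Asynchronous Parallel Pattern Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Kolda's convergence theorems for manager-worker asynchronous parallel pattern search (APPS). The objective is continuously differentiable on a compact level set, evaluation delays are bounded, and the search directions satisfy the usual spanning conditions. With bound constraints, a step that the bounds reduce to zero counts as a failed trial; without some such convention the result is false. The conclusion is that a first-order stationarity measure has limit inferior zero, under either simple decrease on a rational lattice or sufficient decrease. The proof follows one integer, the number of iterations since the last success. It needs no Lipschitz constant, no bound on the number of directions, and no count of the ancestors of an iterate. For sufficient decrease with uniformly bounded directions, it also shows that the measure tends to zero along the whole sequence.

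**Keywords:** asynchronous parallel optimization, pattern search, generating set search, global convergence.

## 1. Introduction

Asynchronous parallel pattern search (APPS) is a derivative-free method that acts on function values as they arrive. It was introduced in peer-to-peer form in [6] and analyzed in [10]. Kolda [7] gave the manager-worker version studied here, which was later extended to linear constraints [5]; see [11] for recent related methods. The main results of [7], Theorems 5.7 and 5.8, state that a measure of stationarity vanishes along a subsequence of the iterates. (All numbered references to [7] are to the 2004 report.)

The simplest proof of these theorems known to us is the one in [7, §5]. It rests on six intermediate results:

- Two bound the stationarity measure by the step lengths. The constrained bound is obtained by reference to [9].
- Three show that the step length of *some* direction becomes small. They use a lattice for simple decrease, and a count of ancestors and children of iterates for sufficient decrease.
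- The last transfers this conclusion from one direction to all of them.

We instead follow the *age* of the best point, which is the number of iterations since the last success. The age bounds all the step lengths at once, from above and from below. By the upper bound, a limit of increasingly old points is stationary. By the lower bound, bounded age would allow only finitely many successes, which is absurd. No transfer between directions is needed, one inequality replaces the ancestor count, and one limit argument replaces both stationarity bounds.

Several ingredients are borrowed. The link between small steps and long runs of failures appears in the proof of [7, Theorem 5.6] and goes back to [10]. The lattice argument is that of Torczon [12]; see also [8]. Taking limits along failed trials follows Audet and Dennis [1]. Comparing values across a window of iterations is a familiar device for bounded delays [2]. That the Lipschitz assumption can be dropped is remarked in [7, §6]. Our contribution is to organize the proof around the age and so remove the remaining machinery.

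The paper is organized as follows. In §2 we state the algorithm and the hypotheses. The whole proof is in §3, and §4 contains closing remarks. Appendix A justifies two conventions that we use in reading [7].

We consider the problem

$$\min f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n:\ell\le x\le u\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and the bounds may be infinite. The unconstrained problem is the case $\Omega=\mathbb R^n$. A point $z\in\Omega$ is *stationary* if $\nabla f(z)^T(y-z)\ge0$ for all $y\in\Omega$. As in [7], stationarity is measured by

$$\chi(x)=\max\{-\nabla f(x)^Tw:\ x+w\in\Omega,\ \|w\|\le1\}\ \ge 0,$$

which equals $\|\nabla f(x)\|$ when $\Omega=\mathbb R^n$.

## 2. Review of APPS

Figure 2.1 restates the algorithm of [7, Figure 3.1] with stopping tolerance zero, so that the run is infinite. At iteration $k$, the best point is $x_k$ and the finite set of search directions is $\mathcal D_k=\{d_k^{(i)}\}$. Each direction has its own step length $\Delta_k^{(i)}$. The set $\mathcal D_k$ consists of core directions $\mathcal G_k$ and optional further directions $\mathcal H_k$. The function $\rho\ge0$ is the forcing function.

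> **Initialization.** Choose $x_0\in\Omega$, $\mathcal D_0$, $\Delta_0>0$, and an integer $\Gamma_{\min}\ge0$. Put $\Delta_{\min}=2^{-\Gamma_{\min}}\Delta_0$. All step lengths equal $\Delta_0$, all directions are inactive, and the queue is empty.
>
> **Iteration.** For $k=0,1,\dots$
>
> STEP 1. For each inactive direction $i$, choose a pseudo step length $\tilde\Delta_k^{(i)}\in[0,\Delta_k^{(i)}]$ with $x_k+\tilde\Delta_k^{(i)}d_k^{(i)}\in\Omega$. Queue this point, recording its *parent* $x_k$, its index $i$, and its step length $\Delta_k^{(i)}$. Mark $i$ active.
>
> STEP 2. Collect a nonempty set of evaluated points from the queue.
>
> STEP 3. A collected point $y$ with parent $\hat y$ and step length $\hat\Delta$ is *acceptable* if $f(y)<\min\{f(\hat y)-\rho(\hat\Delta),\,f(x_k)\}$. If there is such a point, do Step 4. Otherwise do Step 5.
>
> STEP 4 (success). Take an acceptable point as $x_{k+1}$, and let $\hat\Delta_k$ be its step length. Choose $\mathcal D_{k+1}$, make all directions inactive, and set all step lengths to $\max\{\hat\Delta_k,\Delta_{\min}\}$. Any queued points may be pruned.
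>
> STEP 5 (failure). Keep the best point and the directions. For each collected point whose parent is $x_k$, halve the step length of its direction and make that direction inactive.

FIG. 2.1. *Manager-worker APPS*

A point is queued in Step 1 even if its pseudo step length is zero. Such a point is never acceptable, so it can only cause a halving. This matters only in the presence of bounds; see Appendix A.

The conditions below keep their numbers from [7]. Its Condition 6 concerns the synchronous method. Its Condition 8, a uniform bound on the number of directions, is not needed.

### 2.1. Search Directions

The unconstrained problem uses the first two conditions, and the bound constrained problem uses the third.

> CONDITION 1. There is $c_{\min}>0$ such that, for every $k$ and $v\in\mathbb R^n$, some $d\in\mathcal G_k$ satisfies $v^Td\ge c_{\min}\|v\|\,\|d\|$.
>
> CONDITION 2. There are $\beta_{\min},\beta_{\max}>0$ with $\beta_{\min}\le\|d\|\le\beta_{\max}$ for all $k$ and $d\in\mathcal G_k$.
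>
> CONDITION 5. $\mathcal G_k=\{\pm e_1,\dots,\pm e_n\}$ for every $k$.

### 2.2. Simple and Sufficient Decrease

One of the following is imposed.

> CONDITION 3 (simple decrease). There are a nonsingular matrix $B$ and a finite set $\mathbf G\subset B\mathbb Q^n$ such that every $\mathcal G_k$ is contained in $\mathbf G$ and every member of every $\mathcal H_k$ is a nonnegative integer combination of members of $\mathbf G$. Also, $\rho\equiv0$, and each $\tilde\Delta_k^{(i)}$ is either $0$ or $\Delta_k^{(i)}$.
>
> CONDITION 4 (sufficient decrease). The function $\rho$ is continuous, and $\rho(t)/t$ decreases to zero as $t\downarrow0$.

The decrease in Condition 4 is understood to be strict, as it must be in [7, (5.13)–(5.14)]. We use only that $\rho$ is continuous and positive on $(0,\infty)$ and that $\rho(t)/t\to0$.

### 2.3. Steps and Delays

> CONDITION 7. The full step is taken whenever it is feasible: $x_k+\Delta_k^{(i)}d_k^{(i)}\in\Omega$ implies $\tilde\Delta_k^{(i)}=\Delta_k^{(i)}$.
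>
> CONDITION 9. There is an integer $\eta\ge0$ such that a point queued at iteration $k$ is collected or pruned no later than iteration $k+\eta$.

### 2.4. The Objective

Let $\mathcal L=\{x\in\Omega:f(x)\le f(x_0)\}$.

> ASSUMPTION A. The set $\mathcal L$ is compact.
>
> ASSUMPTION B. The function $f$ is differentiable at each point of $\mathcal L$, and $\nabla f$ is continuous on $\mathcal L$.

These are Assumptions 1 and 3 of [7], with the closedness of $\mathcal L$ made explicit. Closedness is automatic when $f$ is continuous, and it cannot be omitted (Appendix A). Assumptions 2 and 4 of [7] are not needed.

## 3. APPS Convergence Theory

The values $f(x_k)$ never increase, and they decrease strictly at each success. Hence the iterates lie in $\mathcal L$ and never return to an abandoned point. Define the **age** $s_k$ by $s_0=0$ and

$$s_{k+1}=\begin{cases}0&\text{if iteration }k\text{ is a success},\\ s_k+1&\text{if it is a failure.}\end{cases}$$

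### 3.1. Bounding the Step Lengths

LEMMA 3.1. *Under Conditions 7 and 9, for all $k$ and $i$,*

$$2^{-s_k}\Delta_{\min}\ \le\ \Delta_k^{(i)}\ \le\ 2^{-\lfloor s_k/(\eta+1)\rfloor}\Delta_0.\tag{3.1}$$

*If $s_k>\eta$, then $d=d_k^{(i)}$ and $t=2\Delta_k^{(i)}$ satisfy*

$$x_k+td\in\Omega\quad\Longrightarrow\quad f(x_k+td)\ge f(x_k)-\rho(t).\tag{3.2}$$

*Proof.* No step length ever exceeds $\Delta_0$, so at age zero all of them lie in $[\Delta_{\min},\Delta_0]$. A failure halves each at most once. This gives the lower bound.

During the $s_k$ failures that precede iteration $k$, the best point and the directions are fixed and nothing is pruned. After each Step 1, direction $i$ has exactly one queued point with parent $x_k$, and that point carries the current step length. By Condition 9, any $\eta+1$ consecutive failures therefore halve this step length at least once. This gives the upper bound.

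If $s_k>\eta$, the last such halving was caused by an unacceptable point with parent $x_k$ and step length $t$. When $x_k+td$ is feasible, it is that point, by Condition 7. □

### 3.2. Stationarity

LEMMA 3.2. *Let Assumptions A and B and Conditions 3 or 4, 7, and 9 hold. Assume either that $\Omega=\mathbb R^n$ and Conditions 1 and 2 hold, or that Condition 5 holds. If $s_k\to\infty$ and $x_k\to z$ along a subsequence, then $z$ is stationary.*

*Proof.* All limits are along the subsequence. We have $z\in\mathcal L$; put $g=\nabla f(z)$. Take any $d_k\in\mathcal G_k$, and let $t_k$ be twice its step length. The $d_k$ are bounded, and $t_k\to0$ by (3.1). We claim that

$$x_k+t_kd_k\in\Omega\ \text{ for all large }k\quad\Longrightarrow\quad\liminf g^Td_k\ge0.\tag{3.3}$$

For large $k$, consider $\psi(\tau)=f(x_k+\tau d_k)+\tau\rho(t_k)/t_k$ on $[0,t_k]$. Any $\tau$ with $\psi(\tau)\le\psi(0)$ gives a point of the compact set $\mathcal L$, on which $f$ is continuous. So $\psi$ has a minimizer $\tau_k$, and $\xi_k=x_k+\tau_kd_k$ lies in $\mathcal L$. By (3.2), $\psi(t_k)\ge\psi(0)$, so we may take $\tau_k<t_k$. Then $\psi'(\tau_k)\ge0$, that is,

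$$\nabla f(\xi_k)^Td_k\ge-\rho(t_k)/t_k.$$

Since $\nabla f(\xi_k)\to g$ and the right side tends to zero, (3.3) follows.

In the unconstrained case, Conditions 1 and 2 let us choose $d_k$ with $g^Td_k\le-c_{\min}\beta_{\min}\|g\|$. Then (3.3) gives $g=0$.

Under Condition 5, if $z_j<u_j$, the choice $d_k=e_j$ is feasible for large $k$, so $g_j\ge0$. Likewise, $z_j>\ell_j$ gives $g_j\le0$. Thus $g_j(y_j-z_j)\ge0$ for every $j$ and every $y\in\Omega$. □

### 3.3. Globalization

LEMMA 3.3. *Under Assumptions A and B and Conditions 3 or 4, 7, and 9, the ages $s_k$ are unbounded.*

*Proof.* Suppose that $s_k\le N$ for all $k$. Then there are infinitely many successes. By (3.1), every step length lies in $[\delta,\Delta_0]$, where $\delta=2^{-N}\Delta_{\min}$.

*Sufficient decrease.* At a success $k\ge\eta$, the accepted point was queued at some iteration $j\ge k-\eta$. Its parent $x_j$ satisfies $f(x_j)\le f(x_{k-\eta})$, so

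$$\rho(\hat\Delta_k)<f(x_{k-\eta})-f(x_{k+1}).\tag{3.4}$$

The right side tends to zero, because $f(x_k)$ is monotone and bounded. The left side is at least $\min_{[\delta,\Delta_0]}\rho>0$. This is a contradiction.

*Simple decrease.* Every step length is $\Delta_0$ times a power of two, as is $\delta$, and so it is an integer multiple of $\delta$. Choose a positive integer $q$ with $\mathbf G\subset q^{-1}B\mathbb Z^n$. Each trial point then differs from its parent by an element of the lattice $\Lambda=(\delta/q)B\mathbb Z^n$. By induction, all iterates lie in $(x_0+\Lambda)\cap\mathcal L$. This set is finite, yet every success produces a new point of it. This is again a contradiction. □

### 3.4. Convergence Results

The two parts of the following theorem are Theorems 5.7 and 5.8 of [7].

THEOREM 3.4. *Let problem (1.1) satisfy Assumptions A and B, and let the algorithm in Figure 2.1 satisfy Conditions 3 or 4, 7, and 9.*

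(a) *If $\Omega=\mathbb R^n$ and Conditions 1 and 2 hold, then $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$.*

(b) *If Condition 5 holds, then $\liminf_{k\to\infty}\chi(x_k)=0$.*

*Proof.* By Lemma 3.3 and compactness, there is a subsequence along which $s_k\to\infty$ and $x_k\to z\in\mathcal L$. By Lemma 3.2, $z$ is stationary. Put $g=\nabla f(z)$. If $x\in\mathcal L$, $x+w\in\Omega$, and $\|w\|\le1$, then $g^T(x+w-z)\ge0$, and so

$$-\nabla f(x)^Tw\le(g-\nabla f(x))^Tw+g^T(x-z).$$

Therefore

$$\chi(x)\le\|\nabla f(x)-g\|+\|g\|\,\|x-z\|,\tag{3.5}$$

and $\chi(x_k)\to0$ along the subsequence. □

This completes the proof of the main result. The same estimates also answer, for sufficient decrease and bounded directions, the question in [7, §6] of whether more than subsequential convergence can be guaranteed.

COROLLARY 3.5. *In either case of Theorem 3.4, suppose that Condition 4 holds and that $\bigcup_k\mathcal D_k$ is bounded. Then $\lim_{k\to\infty}\chi(x_k)=0$.*

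*Proof.* By compactness and (3.5), it suffices to show that each accumulation point $z$ of the iterates is stationary. If there are only finitely many successes, then $s_k\to\infty$ and Lemma 3.2 applies.

Otherwise, $x_{k+1}\to z$ along a sequence of successes $k\to\infty$. Let $j(k)\ge k-\eta$ be the iteration at which $x_{k+1}$ was queued. By (3.4), $\rho(\hat\Delta_k)\to0$, and hence $\hat\Delta_k\to0$. The lower bound in (3.1) then gives $s_{j(k)}\to\infty$. Since the directions are bounded, $\|x_{k+1}-x_{j(k)}\|\to0$, so $x_{j(k)}\to z$. Lemma 3.2 applies again. □

## 4. Conclusions

The step length rules of APPS enter the convergence proof through Lemma 3.1. The reset to at least $\Delta_{\min}$ keeps the steps large while the best point is young, and the delay bound makes them all small once it is old. The rest is compactness. The argument is qualitative, and it does not reproduce the explicit bounds of [7, Theorems 5.1 and 5.2], which the convergence theorems turn out not to need.

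Corollary 3.5 also depends on the reset. A similar safeguard makes every accumulation point stationary in certain trust-region methods [4], and step expansion has a comparable effect in synchronous direct search [3, §2.4.1]. We make no claim about the whole sequence under simple decrease.

## Appendix A. Two Conventions

**Steps of length zero.** With tolerance zero, the synchronous method in [7, Figure 2.1] queues a trial point when its pseudo step length is nonnegative. The asynchronous method in [7, Figure 3.1] is printed with a strict inequality. The proofs of [7, Lemma 5.5 and Theorem 5.6] take it for granted that every direction keeps contracting during a run of failures. This corresponds to the nonstrict test, which we have adopted.

With the strict test, Theorem 5.8 of [7] is false as printed. Take $f(x)=x$, $\Omega=[0,2]$, $x_0=\frac12$, $\Delta_0=1$, $\mathcal D_k=\{1,-1\}$, and $\rho\equiv0$. Give infeasible steps pseudo step length zero, as in [7, (3.1)], and collect each point at once. The direction $-1$ never produces a trial point, so its step length is never halved. The direction $+1$ always fails. Hence $x_k=\frac12$ and $\chi(x_k)=\frac12$ for all $k$.

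The two tests coincide for the unconstrained problem. Our proof also covers the strict test whenever a zero pseudo step is assigned only to directions with no positive feasible step, as in the longest-step rule [7, (3.2)]. In that case the lower bound in (3.1) is unaffected, and it is the only part of Lemma 3.1 that Lemma 3.3 requires. The rest of Lemma 3.1 holds for every direction that has a positive feasible step from $x_k$, and Lemma 3.2 uses only such directions.

**Closedness of the level set.** Assumption 1 of [7] asks only that $\mathcal L$ be bounded, so some continuity of $f$ is implicit there. To see that it is needed, let $\Omega=\mathbb R$ and $x_0=1$, with $f(x)=x$ for $x>0$ and $f(x)=2$ for $x\le0$. Then $f$ is bounded below, $\mathcal L=(0,1]$ is bounded, and $f'\equiv1$ on $\mathcal L$. No sequence in $\mathcal L$ can satisfy the conclusion of the theorem.
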